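# NON-HERMITIAN RANDOM MATRICES WITHOUT BI-UNITARY INVARIANCE: the single ring theorem and its breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Single Ring Theorem of Feinberg and Zee to two classes of circularly symmetric ensembles that are not bi-unitarily invariant. In the first, $\phi=U\Sigma$ with $\Sigma$ bounded, and the Haar measure of $U$ is weighted by a phase-invariant polynomial action. Under an explicit smallness condition, which does not involve the distribution of the singular values, almost surely every large $N$ limit of the eigenvalue distribution is supported on one disk or annulus. For the Itzykson–Zuber weight $\exp(tN\,\mathrm{Tr}\,UAU^\dagger A)$, $0\le A\le1$, this holds for $0\le t<1/2$ and can fail for every $t>1$. We deduce that, for a confining polynomial $V$ of degree $p$, the single ring of the ensemble $V(\phi^\dagger\phi)$ survives every sufficiently weak phase-invariant perturbation of degree at most $2p$. For a suitable $V$, a strong penalty on non-normality destroys it. The second class consists of uniformly convex phase-invariant polynomial potentials. Here no smallness is needed, and the support is a disk.

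## 1. Introduction

Feinberg and Zee [1] found that the eigenvalues of a large complex matrix with density proportional to $e^{-N\mathrm{Tr}V(\phi^\dagger\phi)}$ fill one disk or one annulus, however many wells $V$ has. Guionnet, Krishnapur and Zeitouni [2] gave a rigorous proof for $\phi=U\Sigma$ with $U$ Haar distributed, identifying the limit with the Brown measure computed by Haagerup and Larsen [3]. Their technical hypotheses were removed, for bounded $\Sigma$, by Rudelson and Vershynin [4] and by Ho and Zhong [5], who also treat additive deformations. Local versions are proved in [6, 7].

In all of these works the unitary factor is Haar distributed and independent of the singular values, and the shape is read off from an explicit solution. Feinberg, Riser, Scalettar and Zee [8] recently gave up this independence and studied

$$P(\phi)=Z^{-1}\exp\big(-N\,\mathrm{Tr}V(\phi^\dagger\phi)-Ng\,\mathrm{Tr}[\phi,\phi^\dagger]^2\big).\tag{1.1}$$

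For a cubic $V$ they observed numerically that the ring persists for small $g$ and splits near $g=0.055$. To our knowledge neither persistence nor splitting has been proved for such models. Weak continuity in $g$ would not suffice, since it allows a thin gap, or a second ring of small mass, at every $g>0$.

Here we prove a single ring theorem that requires no explicit solution. Let $\mu_N$ be the empirical eigenvalue distribution of $\phi$. A *single ring* is a rotation-invariant probability measure with support $\{R_1\le|z|\le R_2\}$, where $0\le R_1\le R_2<\infty$.

Let $B=(B_j)$ consist of a fixed number of $N\times N$ matrices of norm at most one, and put $\Sigma=B_1$. A *word* $q$ is a product of letters $U,U^{-1},B_j,B_j^\dagger$. Its degree $d(q)$ is the number of letters $U^{\pm1}$, and it is *neutral* if $U$ and $U^{-1}$ occur equally often. Let $W=\sum c_qq$ be a self-adjoint finite combination of neutral words, independent of $N$. We set

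$$P(dU)=Z^{-1}e^{-N\mathrm{Tr}W(U,B)}\,dU,\qquad \phi=U\Sigma,\qquad w=\sum_q|c_q|\,d(q)^2 .\tag{1.2}$$

The matrices $B$ may be random, in which case (1.2) is the conditional law of $U$.

**Theorem 1.** *Assume one of the following:*

*(a) $w\le1/5$;*

*(b) the weight in (1.2) is proportional to $\exp(tN\,\mathrm{Tr}\,UAU^\dagger A)$, where $A=(1+B_2)/2$ is hermitian and $0\le t<1/2$.*

*Then almost surely every limit point of $\mu_N$ is a single ring. If the normalized traces of all words in $B$ converge almost surely, so does $\mu_N$.*

The case $W=0$ is the classical theorem for bounded $\Sigma$. No invertibility or regularity of $\Sigma$ is assumed.

A polynomial in $\phi,\phi^\dagger$ is called neutral if it is invariant under $\phi\to e^{i\theta}\phi$.

**Corollary 2.** *Let $V$ be a real polynomial of degree $p\geq1$ with positive leading coefficient. Almost surely every limit point of $\mu_N$ is a single ring in each of these cases:*

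*(a) $\phi$ has density proportional to $\exp(-N\mathrm{Tr}[V(\phi^\dagger\phi)+\varepsilon W(\phi,\phi^\dagger)])$, where $W$ is self-adjoint, neutral and of degree at most $2p$, and $|\varepsilon|$ is less than some $\varepsilon_0(V,W)>0$;*

*(b) $\phi$ has law (1.1), the spectrum of $\phi^\dagger\phi$ almost surely lies for large $N$ in a fixed interval of length $\ell$, and $0\le g\ell^2<1/4$.*

**Theorem 3.** *Let $V(\phi,\phi^\dagger)$ be a self-adjoint neutral polynomial such that $\mathrm{Tr}V-\kappa\,\mathrm{Tr}\,\phi^\dagger\phi$ is convex for some $\kappa>0$ and all $N$. If $\phi$ has density proportional to $e^{-N\mathrm{Tr}V}$, then almost surely every limit point of $\mu_N$ is a single ring with $R_1=0$.*

An example is $V=\phi^\dagger\phi+g(\phi^\dagger\phi+\phi\phi^\dagger)^p$, with any $g\ge0$.

**Theorem 4.** *(a) For every $t>1$ there are $A$ and $\Sigma$ such that, under the weight of Theorem 1(b), almost surely no limit point of $\mu_N$ is a single ring.*

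*(b) The same failure occurs in (1.1) for some $V$ of degree four and some $g>0$.*

Thus the constant in Theorem 1(b) is optimal within a factor of two. For the $V$ of Theorem 4(b), both phases seen in [8] occur.

We obtain no formula for the radii. In Corollary 2 and Theorem 3 we do not assert that the limit point is unique, although in Corollary 2 this follows whenever the singular value distribution converges.

The proof concerns the fraction $\gamma$ of eigenvalues enclosed by a void, that is, by an annulus carrying no mass. Sections 2 and 3 pass to a limiting operator, and Section 4 shows that its resolvent is square integrable at almost every point of a void. The resolvent then defines a closed one-form. Positive curvature forces $\gamma=1$ in the convex case (Section 5). In the unitary case it identifies $\gamma$ with a winding number, equal to $0$ or $1$ (Section 6). Section 7 proves Theorem 4, and the Appendix proves the convergence statement.

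## 2. The Dyson–Schwinger Equation

Sections 2–4 apply to both Theorem 1 (the unitary case) and Theorem 3 (the convex case). Expectations are conditional on $B$, constants are independent of $N$ and $B$, and $\mathrm{tr}=N^{-1}\mathrm{Tr}$.

In Theorem 1(b) we take $W=-\frac t8(UB_2U^{-1}B_2+\text{adjoint})$, so that $w=t$. Hence $w<1/2$ under either hypothesis.

Give $U(N)$ the metric $\mathrm{Tr}K^\dagger K$, where the anti-hermitian matrix $K$ stands for the tangent vector $KU$. The curves $e^{sK}U$ are geodesics, and $\mathrm{Ric}(K,K)=\frac N2\mathrm{Tr}K_0^\dagger K_0$, where $K_0$ is the traceless part of $K$ [9]. By Cauchy–Schwarz, the second derivative of $\mathrm{Tr}\,q$ along such a curve has modulus at most $d(q)^2\,\mathrm{Tr}K^\dagger K$. For neutral $q$ we may replace $K$ by $K_0$. Therefore

$$\big(\mathrm{Ric}+\mathrm{Hess}(N\mathrm{Tr}W)\big)(K,K)\ge\kappa N\,\mathrm{Tr}K_0^\dagger K_0,\qquad \kappa=\tfrac12-w>0.\tag{2.1}$$

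The matrix $U$ has the law of $e^{i\theta}U_0$, where $U_0\in SU(N)$ has the same weight and $\theta$ is independent and uniform on $[0,2\pi/N]$, as in [10]. Note that $\|e^{i\theta}U_0-U_0\|_{HS}\le2\pi/\sqrt N$. The Bakry–Émery criterion and Herbst's argument on $SU(N)$ [9] thus give

$$\mathbb P(|F-\mathbb EF|>s)\le Ce^{-cNs^2/L^2}\tag{2.2}$$

for every $F$ that is $L$-Lipschitz in the Hilbert–Schmidt norm.

In the convex case the same criterion gives (2.2) and the Poincaré inequality for functions of $\phi$. Since $\mathbb E\phi=0$, a net of the unit sphere also gives $\mathbb P(\|\phi\|>s)\le e^{-cNs^2}$ for $s\geq C$. In both cases the normalized trace of each word has bounded moments and variance tending to zero.

Let $\mathcal P$ be the algebra of formal words. We write $u$ for the letter $U$, impose only the relations $uu^{-1}=u^{-1}u=1$, and put $x=u\Sigma$. Define a derivation $\partial:\mathcal P\to\mathcal P\otimes\mathcal P$ by

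$$\partial u=1\otimes u,\qquad\partial u^{-1}=-u^{-1}\otimes1,\qquad\partial B_j=\partial B_j^\dagger=0 .$$

Then $\partial x=1\otimes x$ and $\partial x^\dagger=-x^\dagger\otimes1$. In the convex case $\mathcal P=\mathbb C\langle x,x^\dagger\rangle$, and these two formulas define $\partial$.

Write $\partial P=\sum P_1\otimes P_2$ and $\mathcal DP=\sum P_2P_1$. Under left multiplication of $U$ (or $\phi$) by $e^{sK}$, the derivative of $P$ is $\sum P_1KP_2$ and that of $\mathrm{Tr}P$ is $\mathrm{Tr}(K\mathcal DP)$. Also $\partial(P^\dagger)=-\sum P_2^\dagger\otimes P_1^\dagger$. Put $\xi=\mathcal DW$ in the unitary case and $\xi=\mathcal DV$ in the convex case, so that $\xi^\dagger=-\xi$.

An orthonormal basis $(K_i)$ of the anti-hermitian matrices satisfies $\sum K_iMK_i=-(\mathrm{Tr}M)1$ and $\sum K_i\mathrm{Tr}(K_iM)=-M$. Integrating $\mathrm{Tr}(K_iP)$ by parts in the direction $K_i$ and summing gives the usual equation (cf. [11])

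$$\mathbb E\,(\mathrm{tr}\otimes\mathrm{tr})(\partial P)=\mathbb E\,\mathrm{tr}(P\xi).\tag{2.3}$$

Along any subsequence we can extract a further one on which $\mathbb E\,\mathrm{tr}P\to\tau(P)$ for all $P\in\mathcal P$. The limit $\tau$ is a tracial state that vanishes on non-neutral words, and

$$(\tau\otimes\tau)(\partial P)=\tau(P\xi).\tag{2.4}$$

We write $L^2$ for the Hilbert space defined by $\langle P,Q\rangle=\tau(P^\dagger Q)$. The letters act boundedly on $L^2$ by left multiplication and generate a tracial von Neumann algebra.

## 3. Hermitization and the Density of Eigenvalues

For $z\in\mathbb C$ and $\eta>0$ set

$$y=z-x,\qquad h=y^\dagger y+\eta^2,\qquad\tilde h=yy^\dagger+\eta^2,$$
$$a=\eta h^{-1},\qquad b=\eta\tilde h^{-1},\qquad r=h^{-1}y^\dagger=y^\dagger\tilde h^{-1}.$$

Up to phases, $a,b,r,r^\dagger$ are the blocks of the hermitized propagator of [1]. They satisfy $\|r\|\le1/(2\eta)$ and

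$$ry=1-\eta a,\qquad yr=1-\eta b,\qquad ay^\dagger=\eta r,\qquad ya=by=\eta r^\dagger.\tag{3.1}$$

The Leibniz rule gives

$$\partial a=r\otimes xa-ax^\dagger\otimes r^\dagger,\qquad\partial b=b\otimes xr-r^\dagger x^\dagger\otimes b,\tag{3.2}$$

and $\partial r=r\otimes xr+ax^\dagger\otimes b$. By (3.1) the last formula becomes

$$\partial(zr)=zr\otimes(zr-1)+|z|^2a\otimes b.\tag{3.3}$$

The proof of (2.3) applies to expressions containing these inverses. Equation (2.4) extends to them as well, because for large $M$ the series $h^{-1}=M^{-1}\sum_n(1-h/M)^n$ and its termwise derivative converge absolutely in norm, and likewise for $\tilde h^{-1}$.

Define

$$L_\eta(z)=\tfrac12\tau(\log h),\qquad m=\tau(a)=\tau(b),\qquad G=\tau(r),\qquad\varrho=\tau(ab)\ge0 .$$

At finite $N$ we use the same notation, with $(\phi,\mathrm{tr})$ in place of $(x,\tau)$. Differentiation gives $\partial_\eta L_\eta=m$, $2\partial_zL_\eta=G$ and $\Delta L_\eta=2\varrho$.

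Since $L_\eta-\log|z|\to0$ at infinity, $L_\eta$ is the logarithmic potential of the probability measure $\pi^{-1}\varrho\,d^2z$, and $G$ is its Cauchy transform. As $\eta\downarrow0$, $L_\eta$ decreases to a function $L_0$. At finite $N$ this is the potential of $\mu_N$. In the limit it is the potential of a compactly supported probability measure $\mu$, the Brown measure of $x$ [12].

Convergence to the Brown measure has recently been proved for several other models [13, 14]. For ours it follows from (2.3).

**Lemma 3.1.** *Almost surely $\mu_N-\mathbb E\mu_N\to0$ weakly. Along the subsequence defining $\tau$, we have $\mathbb E\mu_N\to\mu$.*

*Proof.* The measures are tight, so it suffices to test against $f\in C_c^\infty(\mathbb C\setminus\{0\})$. Let $\mathcal K=\operatorname{supp}f$. By (2.3) and (3.3),

$$\mathbb E\,|z|^2m^2=\mathbb E\,[zG(1-zG)]+z\,\mathbb E\,\mathrm{tr}(r\xi).\tag{3.4}$$

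The Cauchy transform of a probability measure satisfies $\int_{\mathcal K}|G|\le C$, and here $|G|\le1/(2\eta)$. Hence $\mathbb E\int_{\mathcal K}m^2\le C/\eta$ for $\eta\le1$. Put $J_\eta=\int_{\mathcal K}L_\eta$ and $F_\eta=\frac1{2\pi}\int L_\eta\,\Delta f$, so that $F_0=\mu_N(f)$. Cauchy–Schwarz and integration in $\eta$ give

$$\mathbb E(J_\eta-J_0)\le C\sqrt\eta,\qquad\text{while}\qquad|F_\eta-F_0|\le C(J_\eta-J_0).\tag{3.5}$$

For fixed $\eta$, polynomial approximation shows that $\mathbb EF_\eta$ converges to its counterpart for $x$. Letting $\eta\to0$ proves the second assertion.

For the first, let $s=N^{-1/2}$. The function $L_\eta(z)$ is Lipschitz in $\phi$ with constant $1/(2\eta\sqrt N)$. By (2.2), (3.5) and Markov's inequality, outside an event of probability $O(N^{-2})$ we have

$$|F_s-\mathbb EF_s|\le N^{-1/4},\qquad J_{2s}-J_s\le CN^{-1/4},\qquad J_{N^{-6}}-J_0\le N^{-1}.$$

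Since $J_\eta$ is convex in $\log\eta$, also $J_s-J_{N^{-6}}\le C(J_{2s}-J_s)\log N$. Thus $|F_0-\mathbb EF_0|\le CN^{-1/4}\log N$ outside that event. Apply Borel–Cantelli to a countable dense set of functions $f$. ∎

It remains to determine the shape of $\mu$. This measure is rotation invariant, because $x$ and $e^{i\theta}x$ have the same moments.

A *void* is an annulus $\{t_1<|z|<t_2\}$, with $0<t_1<t_2$, of $\mu$-measure zero. On a void $\gamma=\mu\{|\zeta|\le|z|\}$ is constant. The measure $\mu$ is a single ring precisely when **$\gamma\in\{0,1\}$ on every void**.

Since $\varrho$ is radial, $zG$ is the mass that $\pi^{-1}\varrho\,d^2z$ gives to the disk of radius $|z|$. Thus $0\le zG\le1$, and $zG\to\gamma$ in a void as $\eta\to0$. The limit of (3.4) then gives

$$m\le C\eta^{-1/2}\qquad(0<\eta\le1),\tag{3.6}$$

locally uniformly in $z\ne0$. For $\xi=0$, (3.4) is the relation that Feinberg and Zee used to exclude intermediate values of $\gamma$. Its last term prevents us from arguing in that way.

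## 4. The Resolvent Inside a Void

Put $v=v_\eta(z)=\tau(h^{-1})=m/\eta$. We first bound $v$ in terms of the regularized density of eigenvalues.

**Lemma 4.1.** *For $z$ in a compact subset of $\mathbb C\setminus\{0\}$ and $0<\eta\le1$,*

$$v^{3/2}\le C(1+\varrho/\eta^2).$$

*Proof.* We may assume that $v$ exceeds a large constant, so that $\eta/m$ is small. For $Q\in\mathcal P$, apply (2.4) to $P=ybQa$. By (3.2),

$$\begin{aligned}\tau(\xi ybQa)={}&-\tau(xbQa)+\tau(yb)\tau(xrQa)-\tau(yr^\dagger x^\dagger)\tau(bQa)\\&+\sum\tau(ybQ_1)\tau(Q_2a)+\tau(ybQr)\tau(xa)-\bar G\,\tau(x^\dagger ybQa).\end{aligned}$$

By (3.1), $\tau(yb)=\eta\bar G$ and $\tau(xa)=zm-\eta\bar G$. Moreover,

$$\tau(xrQa)=z\tau(rQa)-\tau(Qa)+\eta\tau(bQa),\qquad\tau(ybQr)=\tau(bQ)-\eta\tau(bQa).$$

Introduce the polynomial

$$T=x+\bar Gx^\dagger y+\xi y+c_0,\qquad c_0=\tau(yr^\dagger x^\dagger)+\eta zm-2\eta^2\bar G .$$

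The equation becomes

$$\tau(TbQa)=(zm-\eta\bar G)\tau(bQ)-\eta\bar G\tau(Qa)+\sum\tau(ybQ_1)\tau(Q_2a)+\eta z\bar G\,\tau(rQa).\tag{4.1}$$

We have $|G|\le1/|z|$, $\eta m\le1$ and $\|r\|_2^2\le v$. So $|c_0|\le C\sqrt v$, while $T-c_0$ has bounded degree and bounded coefficients.

Define the seminorm $\|Q\|_*=\|b^{1/2}Qa^{1/2}\|_2$. Then $\|1\|_*^2=\varrho$ and $|\tau(TbQa)|\le\|T^\dagger\|_*\|Q\|_*$. Since $a^{1/2}r=rb^{1/2}$,

$$\eta|\tau(rQa)|=\eta|\tau(r\,b^{1/2}Qa^{1/2})|\le\eta\sqrt v\,\|Q\|_*\le m\|Q\|_* .$$

Positivity of $a$ and $b$ gives $|\tau(aM)|,|\tau(bM)|\le m\|M\|$ for every bounded $M$.

Taking $Q=T^\dagger$ in (4.1) now gives $\|T^\dagger\|_*^2\le C\sqrt v\,m^2+Cm\|T^\dagger\|_*$, so $\|T^\dagger\|_*\le Cv^{1/4}m$. Taking $Q=1$ gives

$$\tfrac12|z|m^2\le|z|m^2-2\eta|G|m\le(\|T^\dagger\|_*+Cm)\sqrt\varrho\le Cv^{1/4}m\sqrt\varrho .$$

Substitute $m=\eta v$ and square. ∎

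**Proposition 4.2.** *For every void, with enclosed mass $\gamma$, there is a point $z$ in it such that, as $\eta\to0$, $\|a\|_2=\|b\|_2\to0$ and $zr$ converges in $L^2$ to a vector $e$ with $\tau(e)=\gamma$. There are $Y_n\in\mathcal P$ with*

$$Y_n\to e\ \text{ in }L^2,\qquad\partial Y_n\to e\otimes(e-1)\ \text{ in }L^2\otimes L^2.\tag{4.2}$$

*Proof.* We use a cutoff argument of Keller–Osserman type. Let $\chi$ be smooth and compactly supported in the void, with $0\le\chi\le1$, and put $I(\eta)=\int\chi^6v_\eta^{3/2}$. In the void $\Delta L_0=0$. Also $L_\eta-L_0=\int_0^\eta sv_s\,ds$ and $|\Delta\chi^6|\le C\chi^4$. By Hölder's inequality,

$$2\int\chi^6\varrho=\int(L_\eta-L_0)\,\Delta\chi^6\le C\int_0^\eta s\,I(s)^{2/3}ds .$$

Lemma 4.1 therefore gives, with some $C_1\ge1$,

$$I(\eta)\le C_1+C_1\eta^{-2}\int_0^\eta s\,I(s)^{2/3}ds\qquad(0<\eta\le1).$$

Suppose $I(\eta)\le M\eta^{-\beta}$ on $(0,1]$, with $M\ge1$ and $0\le\beta\le9/4$. The inequality improves this to $I(\eta)\le3C_1M^{2/3}\eta^{-2\beta/3}$. By (3.6) we may start from $\beta=9/4$, and iteration yields $I\le(3C_1)^3$. By monotone convergence, $\sup_\eta v_\eta(z)<\infty$ for almost every $z$ in the void.

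Fix such a $z$, and let $\nu$ be the spectral distribution of $|y|$. Then $\int\sigma^{-2}d\nu(\sigma)<\infty$. By dominated convergence, $\eta/(\sigma^2+\eta^2)\to0$ and $\sigma/(\sigma^2+\eta^2)\to1/\sigma$ in $L^2(\nu)$. With the polar decomposition of $y$, this proves the assertions about $a$, $b$ and $r$, and $\tau(e)=\lim zG=\gamma$. Finally, (4.2) follows from (3.3) by truncating the series for $h^{-1}$ and taking a diagonal sequence. ∎

## 5. Convex Ensembles: the Disk

We recall Bochner's inequality [15]. Consider a complete Riemannian manifold with a smooth probability density $e^{-H}$, and let $\delta$ be the adjoint of the exterior derivative for this measure. Every smooth compactly supported one-form satisfies

$$\mathbb E|d\alpha|^2+\mathbb E|\delta\alpha|^2\ge\mathbb E\,(\mathrm{Ric}+\mathrm{Hess}H)(\alpha,\alpha).\tag{5.1}$$

By completeness, such forms are dense in graph norm among those for which $\alpha$, $d\alpha$ and $\delta\alpha$ are square integrable. For complex forms we apply (5.1) to the real and imaginary parts.

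*Proof of Theorem 3.* Take a void and a point $z$ as in Proposition 4.2. On the Euclidean space of complex matrices, consider the one-form $\alpha(K)=\mathrm{Tr}(rK)$. The derivative of $r$ in the direction $K$ is $rKr-aK^\dagger b$. Hence

$$d\alpha(K,K')=\mathrm{Tr}(aK'^\dagger bK)-\mathrm{Tr}(aK^\dagger bK'),\qquad|d\alpha|^2\le C\,\mathrm{Tr}a^2\,\mathrm{Tr}b^2 .$$

Let $\alpha_0$ be the component of $\alpha$ orthogonal to all $df$ with $f\in C_c^\infty$. Then $\delta\alpha_0=0$ and $d\alpha_0=d\alpha$, so (5.1) gives $2\kappa N\,\mathbb E|\alpha_0|^2\le\mathbb E|d\alpha|^2$.

The vector field $i\phi$ generates a measure-preserving flow, so it is orthogonal to every such $df$. Therefore

$$|\mathbb E\,\mathrm{Tr}(r\phi)|^2=|\mathbb E\,\alpha_0(i\phi)|^2\le\frac CN\,\mathbb E[\mathrm{Tr}\,\phi^\dagger\phi]\;\mathbb E[\mathrm{Tr}a^2\,\mathrm{Tr}b^2].$$

Dividing by $N^2$ and passing to the limit gives $|\tau(rx)|\le C\|a\|_2\|b\|_2$, which tends to zero with $\eta$. On the other hand, $\tau(rx)=zG-1+\eta m\to\gamma-1$. Every void thus has $\gamma=1$, and the support is a disk. ∎

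Under their own convexity hypothesis, Guionnet and Shlyakhtenko [16] showed that the limiting $C^*$-algebra has no nontrivial projections. That makes the spectrum of $x$ connected, but the support of a Brown measure can be smaller than the spectrum [3].

## 6. Shape Universality Without Bi-Unitary Invariance: the Single Ring Theorem

We now treat the unitary case. Fix a void and the vector $e$ of Proposition 4.2, and write

$$D=(\mathrm{id}\otimes\tau)\partial,\qquad D'=(\tau\otimes\mathrm{id})\partial .$$

Applying (2.4) to $QY^\dagger P$ gives the analogue of Voiculescu's adjoint formula [17]:

$$\langle\partial Y,P\otimes Q\rangle=\langle Y,\,(DP)Q+P(D'Q)-P\xi Q\rangle.\tag{6.1}$$

### 6.1 Closed Forms

Polynomial closed forms are studied algebraically in [18]. We need a statement in $L^2$, and for this we use the curvature bound (2.1).

**Proposition 6.1.** *The vector $e-\gamma$ lies in the $L^2$ closure of $\mathcal{DP}$.*

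*Proof.* To $Y\in\mathcal P$ associate the one-form $\alpha_Y(K)=\mathrm{Tr}(KY)$ on $U(N)$. Then $\langle\alpha_Y,\alpha_Z\rangle=\mathrm{Tr}Y^\dagger Z$ and $\alpha_{\mathcal DP}=d\,\mathrm{Tr}P$. Put

$$\mathsf dY=(\partial Y+Y\otimes1)-(\partial Y+Y\otimes1)^{\rm flip}=\sum\Omega_1\otimes\Omega_2,$$

where "flip" exchanges the tensor factors. The vector fields $KU$ and $K'U$ have bracket $-[K,K']U$. It follows that

$$d\alpha_Y(K,K')=\sum\mathrm{Tr}(K'\Omega_1K\Omega_2),\qquad\delta\alpha_Y=(\mathrm{Tr}\otimes\mathrm{Tr})(\partial Y)-N\mathrm{Tr}(Y\xi).$$

Set $\mathcal JZ=DZ+D'Z-Z\xi$. We sum the first formula over an orthonormal basis. For the second we use $\mathbb E\,\overline{\delta\alpha_Y}\,\delta\alpha_Z=\mathbb E\langle\alpha_Y,d\delta\alpha_Z\rangle$. Factorization of traces gives

$$N^{-2}\mathbb E\langle d\alpha_Y,d\alpha_Z\rangle\to\tfrac12\langle\mathsf dY,\mathsf dZ\rangle,\qquad N^{-2}\mathbb E\,\overline{\delta\alpha_Y}\,\delta\alpha_Z\to\langle Y,\mathcal{DJ}Z\rangle.\tag{6.2}$$

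In particular $\mathsf d\mathcal DP=0$ in $L^2\otimes L^2$.

Define $\mathsf d^*(P\otimes Q)=(DP)Q+P(D'Q)-P\xi Q+P\tau(Q)$, and let $\mathcal L=\mathcal{DJ}+\mathsf d^*\mathsf d$. This operator maps $\mathcal P$ to itself. By (6.1) and the antisymmetry of $\mathsf dZ$,

$$\langle Y,\mathcal LZ\rangle=\langle Y,\mathcal{DJ}Z\rangle+\tfrac12\langle\mathsf dY,\mathsf dZ\rangle.\tag{6.3}$$

By (6.2), $\mathcal L$ is symmetric, so it is well defined on the image of $\mathcal P$ in $L^2$. By (2.1) and (5.1),

$$\langle Z,\mathcal LZ\rangle\ge\kappa\|Z-\tau(Z)\|_2^2.\tag{6.4}$$

We claim that $\mathcal L$ is essentially self-adjoint. For $Z=\sum z_qq$, written in reduced words, put $|Z|=\sum|z_q|2^{d(q)}$. This norm is submultiplicative and dominates $\|Z\|_2$.

If $d(q)=n$, then $\partial q$ has $n$ terms $\pm q_1\otimes q_2$ with $d(q_1)+d(q_2)=n$. In the $j$th term, $d(q_1)\le j$ and $d(q_2)\le n-j+1$. Since $|\tau|\le1$ on words, a geometric sum gives $|DZ|,|D'Z|\le2|Z|$.

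Let $d_0\geq1$ bound the degree of $W$. If $Z$ has degree at most $n$, then $\mathcal LZ$ has degree at most $n+d_0$, and $|\mathcal LZ|\le C(n+1)|Z|$. Hence

$$\|\mathcal L^kZ\|_2\le C^k|Z|\prod_{j<k}(n+1+jd_0)\le C_Z^k\,k!\,|Z| .$$

Every polynomial is thus an analytic vector. By Nelson's theorem [19], a symmetric operator with a dense set of analytic vectors is essentially self-adjoint, which proves the claim.

Now let $e_0$ be the component of $e$ orthogonal to $\mathcal{DP}$. By (4.2), $\partial Y_n+Y_n\otimes1\to e\otimes e$, so $\mathsf dY_n\to0$. Subtracting suitable elements of $\mathcal{DP}$ from $Y_n$, we obtain polynomials $Y_n'\to e_0$ with $\mathsf dY_n'\to0$. Equation (6.3) then gives $\langle e_0,\mathcal LZ\rangle=0$ for all $Z\in\mathcal P$.

Thus $e_0$ lies in the kernel of $\mathcal L^*$, which is the closure of $\mathcal L$. By (6.4), $e_0$ is a constant. Finally, $\tau(\mathcal Dq)$ equals $\tau(q)$ times the difference between the numbers of letters $u$ and $u^{-1}$ in $q$. This always vanishes, so $e_0=\tau(e)=\gamma$. ∎

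### 6.2 A Winding Number

We next integrate one-forms around a loop of rank-one rotations. The operator $D$ used for this is a dual operator in the sense of [17], and the boundedness of such operators is due to Dabrowski [20]. Obtaining an integer from an operator with finite-rank commutators is the idea of Connes' proof that the reduced $C^*$-algebra of a free group has no nontrivial projections [21].

Let $\Pi Q=\tau(Q)1$, and identify letters with their left multiplications. The operator $D$ commutes with $B_j$ and $B_j^\dagger$, and $D(uQ)=uDQ+\tau(uQ)1$. Thus

$$uDu^{-1}=D-\Pi,\qquad D\Pi=0.\tag{6.5}$$

**Lemma 6.2.** *$D$ extends to a bounded operator on $L^2$, and its spectrum does not meet the line $\mathrm{Re}\,\zeta=-1/2$.*

*Proof.* Let $M_\xi Q=Q\xi$, $S=D+\frac12$ and $S'=S-M_\xi$. By (6.1) with $Q=1$, the operators $S$ and $S'$ are formal adjoints. We have $S\Pi=\Pi/2$, and (2.4) gives $\Pi S'=\Pi/2$. Therefore

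$$uSS'u^{-1}=(S-\Pi)(S'-\Pi)=SS' .$$

So $SS'$ commutes with all left multiplications on $\mathcal P$, and $SS'Q=Q\cdot SS'1=Q(\frac14-\frac12\xi-D\xi)$. Since $\xi^\dagger=-\xi$, taking real parts gives

$$\|S'Q\|_2^2=\tau\big(Q^\dagger Q\,(\tfrac14-\mathrm{Re}\,D\xi)\big).\tag{6.6}$$

In particular $S'$ and $D$ are bounded. Neutral words have even degree, so $\|\xi\|\le\sum|c_q|d(q)\le w/2$.

We claim that $\mathrm{Re}\,D\xi\le\beta$ for a number $\beta$ with

$$\beta+w^2/4<1/4.\tag{6.7}$$

In case (a), $\|D\xi\|\le w\le1/5$, and we take $\beta=w$.

In case (b), put $X=A-\tau(A)$ and $X'=uXu^{-1}$. Direct computation gives $\xi=-t[X',X]$ and $D\xi=-t(\tau(XX')+XX')$. The quantity $\mathbb E\,\mathrm{tr}(UAU^\dagger A)$ equals $(\mathrm{tr}A)^2$ at $t=0$, and its derivative in $t$ is a positive multiple of a variance. Hence $\tau(XX')\ge0$. Also

$$\mathrm{Re}\,XX'=\tfrac14(X+X')^2-\tfrac14(X-X')^2\ge-\tfrac14 .$$

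We take $\beta=t/4$, and (6.7) holds because $w=t<1/2$.

By (6.6), the self-adjoint operator $S_0=S'+\frac12M_\xi$ satisfies $\|S_0Q\|_2\ge c_1\|Q\|_2$, where $c_1=\sqrt{1/4-\beta}-w/4$. By (6.7), $c_1>w/4\ge\|\frac12M_\xi\|$. For real $s$ we have $\|(S_0-is)^{-1}\|\le1/c_1$, so $S-is=(S_0-is)+\frac12M_\xi$ is invertible. ∎

*Proof of the shape assertion in Theorem 1.* For $e^{i\theta}\ne1$, the number $1/(e^{i\theta}-1)$ has real part $-1/2$. By Lemma 6.2, $C_\theta=1-(e^{i\theta}-1)D$ is therefore invertible for every $\theta$. Consequently

$$\Lambda(Y)=\frac1{2\pi}\int_0^{2\pi}\tau(C_\theta^{-1}Y)\,d\theta$$

is a bounded linear functional on $L^2$, with $\Lambda(1)=1$.

Define a representation $\pi_\theta$ of $\mathcal P$ on $L^2$ by $\pi_\theta(u)=e^{i\theta\Pi}u$, leaving the letters $B_j,B_j^\dagger$ unchanged. By (6.5),

$$C_\theta\,\pi_\theta(u)=\big(C_\theta+(e^{i\theta}-1)\Pi\big)u=uC_\theta .$$

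Hence $C_\theta\pi_\theta(Y)=YC_\theta$ for every $Y\in\mathcal P$. Applying this to the vector $1$ gives $C_\theta^{-1}Y=\pi_\theta(Y)1$.

The derivative $\frac d{d\theta}\pi_\theta(P)=i\sum\pi_\theta(P_1)\,\Pi\,\pi_\theta(P_2)$ has finite rank and is continuous in trace norm. Its trace is $i\langle1,\pi_\theta(\mathcal DP)1\rangle$, and its integral over a period is zero. Thus $\Lambda(\mathcal DP)=0$ for all $P$, and Proposition 6.1 gives

$$\Lambda(e)=\gamma .$$

We can also compute $\Lambda(e)$ directly. By (4.2), $De=(\gamma-1)e$, so $C_\theta e=(\gamma+(1-\gamma)e^{i\theta})\,e$. If $\gamma=1/2$, then $e\ne0$ would lie in the kernel of $C_\pi$, which is impossible. Therefore

$$\gamma=\frac1{2\pi}\int_0^{2\pi}\frac{\gamma\,d\theta}{\gamma+(1-\gamma)e^{i\theta}}=\begin{cases}1,&\gamma>1/2,\\0,&\gamma<1/2.\end{cases}$$

Every void encloses all of the mass or none of it, so $\mu$ is a single ring. This holds for every realization of the sequence $B$ and every limit $\tau$, and Lemma 3.1 completes the proof. ∎

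### 6.3 Polynomial Potentials

Suppose a probability measure has density proportional to $e^{-NH}$, and a map $\Phi$ preserves the reference measure. Then $\mathbb E\,e^{N(H-H\circ\Phi)}=1$, so

$$\mathbb P(H-H\circ\Phi\ge s)\le e^{-Ns}.\tag{6.8}$$

We combine this with union bounds. Any set of matrices of rank at most two and norm at most $R$ contains a $\vartheta R$-net, in operator norm, of size at most $(C/\vartheta)^{CN}$ for $0<\vartheta\le1$.

*Proof of Corollary 2.* In case (a), let $H=\mathrm{Tr}[V(\phi^\dagger\phi)+\varepsilon W]$. By Hölder's inequality, $e^{-NH}$ is integrable for small $|\varepsilon|$.

Suppose $R<\|\phi\|\le2R$, with $R$ larger than a suitable constant. Setting the largest singular value to zero is a rank-one translation, and it lowers $\mathrm{Tr}V(\phi^\dagger\phi)$ by at least $cR^{2p}$. Within the ball of radius $4R$, a translation $Z$ of rank at most two changes each of $\mathrm{Tr}V(\phi^\dagger\phi)$ and $\mathrm{Tr}W$ by at most $CR^{2p-1}\|Z\|$.

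If $|\varepsilon|$ and $\vartheta$ are below fixed small constants, some translation in the net therefore lowers $H$ by $cR^{2p}/2$. By (6.8), the event $R<\|\phi\|\le2R$ has probability at most $\exp(CN-cNR^{2p}/2)$. Summing over dyadic $R$, we find $M$, independent of $\varepsilon$, such that almost surely $\|\phi\|\le M$ for large $N$.

Write $\phi=U|\phi|$ and $\Sigma=|\phi|/M$. Lebesgue measure is invariant under left multiplication by unitaries. So, given $|\phi|$, the law of $U$ has the form (1.2), with $w\le C(M,W)|\varepsilon|$. For small $|\varepsilon|$, Theorem 1(a) applies to $\phi/M$. On the events $\|\phi\|>M$, of which only finitely many occur, we may replace $\Sigma$ by zero and resample $U$.

In case (b), use

$$\mathrm{Tr}[\phi,\phi^\dagger]^2=2\,\mathrm{Tr}|\phi|^4-2\,\mathrm{Tr}\big(U|\phi|^2U^\dagger|\phi|^2\big).\tag{6.9}$$

If the interval is $[s_0,s_0+\ell]$, the conditional weight is that of Theorem 1(b), with $A=(|\phi|^2-s_0)/\ell$ and $t=2g\ell^2$. ∎

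## 7. Breakdown of the Single Ring

We now prove Theorem 4. "Eventually" means almost surely for all large $N$.

### 7.1 The Itzykson–Zuber Ensemble

Fix $t>1$. Let $A$ be a projection of rank $k=\lfloor fN\rfloor$, where $f>0$ will be small. For Haar distributed $U$, the squared singular values $s_i$ of the corner $AUA$ have density proportional to $\prod_{i<j}(s_i-s_j)^2\prod_i(1-s_i)^{N-2k}$ on $[0,1]^k$ [22]. Our weight multiplies this by $\prod_ie^{tNs_i}$.

Since $t>1$, there are $c\in(0,1)$ and an interval $I\subset(0,1)$ on which $ts+\log(1-s)\ge3c$. Given the other variables, $s_1$ has density proportional to

$$\omega(s)=(1-s)^{N-2k}e^{tNs}\prod_{j>1}(s-s_j)^2 .$$

On $[0,c/t]$ we have $\omega\le e^{cN}$. The mean of $\log|s-s_j|$ over $I$ is at least $\log(|I|/2)-1$. For small $f$, Jensen's inequality thus gives $\int_I\omega\ge|I|e^{2cN}$. Hence $\mathbb P(s_1\le c/t)\le Ce^{-cN}$, and eventually all singular values of the corner exceed $\sigma=\sqrt{c/t}$.

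The matrix $UA$ is block triangular, and its diagonal blocks are this corner and zero. On the annulus $\sigma/3\le|z|\le2\sigma/3$ its resolvent is therefore bounded by a constant $C(\sigma)$. Exactly $N-k$ of its eigenvalues are enclosed by that annulus.

Take $\Sigma=A+\epsilon(1-A)$ with $0<\epsilon<\min(1,1/C(\sigma))$. By a Neumann series and continuity in $\epsilon$, the annulus contains no eigenvalue of $U\Sigma$ and still encloses $N-k$ of them. Every limit point thus has a void with $\gamma=1-f$. This proves Theorem 4(a). ∎

### 7.2 The Commutator Ensemble

In (1.1) take $V=\lambda V_0$, where $V_0(s)=(s-1)^2(s-4)^2$, and write the exponent as $-NH$. We choose $g\ge2$ large, and then $\lambda\ge g$ much larger. The constants below depend on neither.

*The singular values fall into the wells.* The dyadic argument of Section 6.3 applies with a gain of at least $c\lambda R^8$, since the commutator term changes by $O(gR^4)$. So eventually $\|\phi\|\le C$.

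Moving a singular value $\sigma$ to $1$ is then a bounded rank-one translation that lowers $H$ by at least $\lambda V_0(\sigma^2)-Cg$. By (6.8) with a net of mesh $1/\lambda$, eventually $\lambda V_0(\sigma^2)\le C(g+\log\lambda)$ for every singular value.

Let $A$ be the spectral projection of $|\phi|$ for the singular values near $2$, and let $k$ be its rank. We have shown that eventually

$$\big\||\phi|-(1+A)\big\|\le\epsilon,$$

where $\epsilon\to0$ as $\lambda\to\infty$ with $g$ fixed.

*Both wells are occupied.* The squared singular values have density proportional to

$$\prod_{i<j}(s_i-s_j)^2\;e^{-\lambda N\sum V_0(s_i)}\;\mathcal I(s),$$

where the unitary integral $\mathcal I(s)$ lies between $e^{-CgN^2}$ and $1$ for $s\in[0,5]^N$.

Consider the configurations with $k$ points in $[3,5]$ and $N-k$ points in $[0,2]$. On these intervals $V_0$ is comparable to the squared distance from the well, and distances between the two groups lie in $[1,5]$. Rescaling by $\lambda^{-1/2}$ about each well shows that their total weight is

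$$\lambda^{-(k^2+(N-k)^2)/2}\,e^{O(gN^2)} .$$

Indeed, in the rescaled variables $s_i'$, the upper bound follows from $|s_i'-s_j'|\le(1+|s_i'|)(1+|s_j'|)$, and the lower bound from Jensen's inequality on $[-1,1]^N$. Compare with $k=\lfloor N/2\rfloor$. If $(\log\lambda)/g$ is large enough, then eventually $N/3\le k\le2N/3$.

*The unitary factor almost preserves the wells.* Put $A'=UAU^\dagger$, and let $\psi$ be the largest principal angle between the ranges of $A$ and $A'$, so that $\|A-A'\|=\sin\psi$. Rotating one principal vector onto the other within their plane gives a unitary $K$ with

$$\operatorname{rank}(K-1)\le2,\qquad\mathrm{Tr}(KA'K^\dagger A)-\mathrm{Tr}(A'A)=\sin^2\psi .$$

The map $\phi\to K\phi$ leaves $\mathrm{Tr}V(\phi^\dagger\phi)$ unchanged. Conjugation by $K$ changes any matrix by one of rank at most four. By (6.9), the map therefore lowers $H$ by at least $18g\sin^2\psi-Cg\epsilon$. Applying (6.8) to a net of such unitaries, of mesh $1/g$, gives eventually

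$$\|[U,A]\|^2=\sin^2\psi\le C\big(\epsilon+g^{-1}\log g\big).$$

Let $U_0$ be the unitary polar factor of $AUA+(1-A)U(1-A)$. When $\sin\psi$ is small, $U_0$ commutes with $A$ and $\|U-U_0\|\le C\sin\psi$. With $g$ and then $\lambda$ large, $\phi$ is eventually within $1/4$ of $U_0(1+A)$ in norm.

The latter matrix is normal, with $N-k$ eigenvalues of modulus $1$ and $k$ of modulus $2$. By the same continuity argument as before, $\phi$ has $N-k$ eigenvalues in $|z|\le5/4$ and $k$ in $|z|\ge7/4$. Every limit point has a void with $1/3\le\gamma\le2/3$. This proves Theorem 4(b). ∎

## Appendix: A Note on Uniqueness of the Limit

We prove the last assertion of Theorem 1. By Lemma 3.1, it suffices to take $B$ deterministic with convergent traces, and to show that $\mathbb E\,\mathrm{tr}\,q$ converges for every neutral word $q$. For sufficiently small coefficients this is a result of Collins, Guionnet and Maurel-Segala [11]. The Langevin argument below covers all $w<1/2$.

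Let $U_s$ be the diffusion on $U(N)$ with generator $-N^{-1}\delta d$, started at the identity. On phase-invariant functions it acts as the corresponding diffusion on $SU(N)$. By (2.1), the latter contracts Lipschitz constants by the factor $e^{-\kappa s}$ [15]. The diameter of $SU(N)$ is $O(\sqrt N)$, and $\mathrm{tr}\,q$ is $O(N^{-1/2})$-Lipschitz. Hence, uniformly in $N$,

$$|\mathbb E\,\mathrm{tr}\,q(U_s)-\mathbb E\,\mathrm{tr}\,q(U)|\le C_qe^{-\kappa s}.\tag{A.1}$$

By the formula for $\delta\alpha_{\mathcal DP}$, the process $\mathrm{tr}P(U_s)$ has the bounded drift $\mathrm{tr}(\xi\mathcal DP)-(\mathrm{tr}\otimes\mathrm{tr})(\partial\mathcal DP)$. Its martingale part has quadratic variation $O(s/N^2)$. These processes are therefore jointly tight, and every limit almost surely solves

$$\frac d{ds}\tau_s(P)=\tau_s(\xi\mathcal DP)-(\tau_s\otimes\tau_s)(\partial\mathcal DP).\tag{A.2}$$

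Here $|\tau_s|\le1$ on words, and $\tau_0$ is determined by the limiting traces of $B$.

The difference $\sigma_s=\tau_s-\tau_s'$ of two such solutions satisfies

$$\sigma_s(P)=\int_0^s\sigma_{s'}(\mathcal M_{s'}P)\,ds',\qquad\mathcal M_sP=\xi\mathcal DP-(\mathrm{id}\otimes\tau_s+\tau_s'\otimes\mathrm{id})\,\partial\mathcal DP .$$

Let $P$ have degree at most $n$. The estimates of Section 6.1 show that $|\mathcal M_sP|\le Cn|P|$ and that $\mathcal M_sP$ has degree at most $n+d_0$. After $k$ iterations,

$$|\sigma_s(P)|\le2|P|\,\frac{(Cs)^k}{k!}\prod_{j<k}(n+jd_0).$$

This tends to zero as $k\to\infty$ if $s<1/(Cd_0)$, a time that does not depend on $P$. Repeating the argument on successive intervals shows that (A.2) has only one such solution. Thus $\mathbb E\,\mathrm{tr}\,q(U_s)$ converges for each $s$, and letting $s\to\infty$ in (A.1) completes the proof. ∎
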